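\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\GPD}{\mathrm{GPD}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Unpredictable Extremes Are Unconfounded: Extrapolating the Dose-Response Function Under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimates of the effect of an extreme dose usually assume that all confounders acting in the tail are observed. We determine when this assumption can be dropped. The confounder is hidden and of any dimension, and the outcome may depend on it and on the dose in any way. We assume that the treatment is nonnegative and heavy-tailed, and that the generalized Pareto approximation holds uniformly given the confounder. We prove that the size of an exceedance is asymptotically independent of the confounder \emph{if and only if} the confounder cannot predict that an exceedance will occur. In that case, multiplying every extreme dose by $\lambda$ has the same effect on the outcome distribution as multiplying the threshold by $\lambda$, so the effect is identified with no covariates, instruments or proxies. In general, the bias is at most the share of predictable extremes, and this bound is attained. We also bound the bias at a finite threshold, with optimal dependence on the approximation error. Under power-law conditions, this gives identification at all higher doses simultaneously and an asymptotically normal estimator for doses arbitrarily far beyond the data. For light-tailed treatments we find the one additional condition that is necessary and sufficient.
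\end{abstract}

\section{Introduction}

Many causal questions concern a level of exposure that has rarely or never been seen. The standard methods for a continuous treatment \citep{HI,Kennedy} require observations near the dose of interest, together with measurements of all confounders. Neither requirement is easy to meet for an extreme dose.

\citet{Bodik} addressed the first difficulty with extreme value theory. He approximates the tail of the treatment $T$ given the covariates by a generalized Pareto distribution (GPD), adjusts for its three parameters, and extrapolates the adjusted regression. The causal interpretation rests on an assumption called unconfoundedness in tail, which says that hidden confounding disappears at extreme doses. This leaves open when hidden confounding does disappear.

In this paper, we answer this question for the units that receive extreme doses. As an example, let $T$ be daily rainfall, $Y$ the river discharge, and $H$ the state of the atmosphere and the soil on the previous day. Some states make a storm far more likely than others. Suppose, however, that even a forecaster who knew $H$ would have assigned only a small probability to most of the very large storms that occurred. One might expect that $H$ could still affect the scale and shape of the rainfall tail, and thereby confound the comparison of large storms with larger ones. We show that, for a heavy-tailed treatment, it cannot. Under the usual peaks-over-threshold assumptions, taken uniformly in $H$, the confounder can influence whether a dose is extreme, but not how extreme it is. Consequently,
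\begin{equation}\label{eq:intro}
\Law\big(Y(\lambda T)\mid T>u\big)\approx\Law\big(Y\mid T>\lambda u\big)\qquad\text{for large }u,
\end{equation}
where $Y(t)$ is the potential outcome at dose $t$. The left side is counterfactual and the right side is observable. Unpredictability is also necessary for (\ref{eq:intro}) to hold for all outcomes.

Several recent papers use extremes to deal with hidden variables. \citet{Gnecco}, \citet{Pasche} and \citet{LS} study the causal direction in heavy-tailed linear models. \citet{WM} identify an effect from extreme quantiles of the outcome, assuming an additive light-tailed error. The closest work is \citet{BT}. Their main theorem identifies a constant linear effect by selecting extreme events on which the confounders remain tight. They obtain tightness from an observed safeguard variable, or from an additive noise whose tail dominates that of the confounder. Our criterion is necessary as well as sufficient, and it restricts neither the form nor the heterogeneity of the effect. It also covers cases where the confounder diverges on the extreme events and is the only source of the heavy tail (Section~\ref{sec:lognormal}).

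In extreme value theory, the standard route to independence between an exceedance and another variable is the lemma of \citet{Breiman}, which assumes an independent regularly varying factor. \citet{BS} give a total variation version in their study of optimal prediction of extremes, and \citet{EOW} compute extremal dependence in random scale models. The proportional tails model of \citet{EHZ} assumes that heterogeneity changes only the frequency of extremes. We assume neither a factorization nor proportional tails, and we obtain the latter as a conclusion in Corollary~\ref{cor:power}.

Section~\ref{sec:problem} sets out the problem. Section~\ref{sec:framework} contains the assumptions and the identification results. Section~\ref{sec:inference} constructs the estimator. Section~\ref{sec:examples} gives three examples which show that the results are sharp.

There are four appendices. Appendix~\ref{app:main} proves the main theorem, Appendix~\ref{app:quant} the finite-threshold bound, Appendix~\ref{app:light} the result for light tails, and Appendix~\ref{app:est} the asymptotic normality.

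\section{Problem statement, notation and preliminaries}\label{sec:problem}

Let $T\ge0$ be the treatment, with right endpoint $\tau_R$. Let $H$ collect all confounders, observed or not; it takes values in an arbitrary standard Borel space. The potential outcomes are
\[
Y(t)=f(t,H,\varepsilon_Y),\qquad \varepsilon_Y\indep(H,T),
\]
where $f$ is any measurable function. We observe $T$ and $Y=Y(T)$.

We write $S(t)=P(T>t)$ and $S(t\mid h)=P(T>t\mid H=h)$. The symbols $P_u$ and $\E_u$ denote probability and expectation given $T>u$, and $P^H_u$ is the law of $H$ given $T>u$. The law of a random variable is $\Law(\cdot)$, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

\subsection{Classical assumptions and the causal target}

The curve $\mu(t)=\E[Y(t)]$ is classically identified by assuming that $H$ is observed and that every unit can receive every dose. We make neither assumption. Our target is the dose-response distribution among the extreme units, $\Law(Y(t)\mid T>u)$. This is the relevant population when we ask what would have happened had the observed storms been larger. We return to $\mu(t)$ in Remarks~\ref{rem:score} and~\ref{rem:pop}.

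We also consider $Y(\lambda T)$, the outcome when the received dose is multiplied by $\lambda\ge1$. This is a modified treatment policy in the sense of \citet{HR}. When $\tau_R=\infty$, define
\[
B_\lambda(u)=\TV\big(\Law(H,\lambda T\mid T>u),\ \Law(H,T\mid T>\lambda u)\big).
\]
Lemma~\ref{lem:bias} shows that this is the largest possible error in (\ref{eq:intro}).

\subsection{Extreme value theory}

The law $\GPD(\sigma,\xi)$ has survival function $(1+\xi z/\sigma)_+^{-1/\xi}$ for $z\ge0$, read as $e^{-z/\sigma}$ if $\xi=0$. By \citet{BdH} and \citet{Pickands}, the following assumption says that $T$ is in a max-domain of attraction.

\begin{assumption}[Marginal tail]\label{as:marg}
There are $\gamma\in\mathbb R$ and $a(u)>0$ such that, under $P_u$, the excess $(T-u)/a(u)$ converges weakly to $\GPD(1,\gamma)$ as $u\to\tau_R$.
\end{assumption}

The treatment is heavy-tailed if $\gamma>0$. In that case we put $\alpha=1/\gamma$ and $a(u)=\gamma u$. The assumption then reads $S(xu)/S(u)\to x^{-\alpha}$ for all $x>0$. We write $\Par$ for the Pareto law with survival function $x^{-\alpha}$, $x\ge1$.

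We measure confounding in the tail by
\[
D(u)=\E_u\Big[\TV\Big(\Law\Big(\frac{T-u}{a(u)}\,\Big|\,T>u,H\Big),\ \GPD(1,\gamma)\Big)\Big].
\]
For $\gamma>0$, this equals $\TV(\Law(H,T/u\mid T>u),\,P_u^H\otimes\Par)$. It is the distance between the exceedances and a randomized trial in which the same units receive independent Pareto doses.

\begin{lemma}[Bias]\label{lem:bias}
\begin{enumerate}
\item[(a)] If $\tau_R=\infty$, then for every $f$,
\[
\TV\big(\Law(Y(\lambda T)\mid T>u),\ \Law(Y\mid T>\lambda u)\big)\le B_\lambda(u),
\]
with equality for some binary outcome.
\item[(b)] For every $f$ and $u\le v<\tau_R$,
\[
\int\TV\big(\Law(Y(t)\mid T>u),\ \Law(Y\mid T=t)\big)\,P_v(T\in dt)\le 2D(v)+\TV(P_u^H,P_v^H).
\]
\item[(c)] If $\gamma>0$, then
\[
\TV(P_u^H,P_{\lambda u}^H)\le B_\lambda(u)\le(1+2^\alpha)\sum_{0\le j\le\log_2\lambda}D(2^ju).
\]
\end{enumerate}
\end{lemma}

By part (b) with $v=u$, if $D(u)\to0$, then the unadjusted law of $Y$ given $T=t$ is the causal one, on average over extreme doses.

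\section{A tail framework for hidden confounders}\label{sec:framework}

\subsection{Assumptions}

\begin{assumption}[Conditional tail]\label{as:cond}
There are $\eta_0>0$ and a nondecreasing function $\delta$, with $\delta(\eta)\to0$ as $\eta\to0$, such that the following holds for every $h$. The function $S(\cdot\mid h)$ is continuous on $[0,\infty)$ and $S(0\mid h)\ge\eta_0$. Whenever $v\ge0$ and $0<S(v\mid h)\le\eta\le\eta_0$,
\[
\TV\big(\Law(T-v\mid T>v,H=h),\ \GPD(\sigma_v(h),\xi_v(h))\big)\le\delta(\eta)
\]
for some $\sigma_v(h)>0$ and $\xi_v(h)\in\mathbb R$, measurable in $h$.
\end{assumption}

This is a uniform version of the approximation used in the first step of \citet{Bodik}: above a high conditional quantile, the treatment is close to some GPD. The quantile, the scale and the shape may depend on $h$ arbitrarily, and none of them needs to be bounded.

\begin{remark}\label{rem:models}
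Let $\varepsilon_T\indep H$ have a reciprocal hazard $r$ satisfying the von Mises condition $r'\to\xi$ at the right endpoint. Then $r(v+zr(v))/r(v)\to1+\xi z$, so the scaled excesses of $\varepsilon_T$ converge in total variation by Scheff\'e's lemma. Hence Assumption~\ref{as:cond} holds, for arbitrary measurable functions $m$ and $s>0$, in the models
\begin{itemize}
\item $T=\max\{0,\,m(H)+s(H)\varepsilon_T\}$, provided $P(T>0\mid H)$ is bounded away from zero;
\item $T=\exp\{m(H)+s(H)\varepsilon_T\}$, provided $\xi=0$.
\end{itemize}
In the second model, an exponential excess of $\log T$ becomes a GPD excess of $T$. This covers lognormal, Weibull, log-logistic and Fr\'echet treatments with both parameters hidden.
\end{remark}

The best forecast of the event $\{T>u\}$ from the confounder is $S(u\mid H)$. We evaluate it on the occasions when the event occurs.

\begin{definition}[Predictability]
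The predictability of extremes and the share of predictable extremes are
\[
\chi(u)=\E_u[S(u\mid H)],\qquad \pi=\lim_{\eta\downarrow0}\,\limsup_{u\to\tau_R}P_u\big(S(u\mid H)>\eta\big).
\]
Extremes are unpredictable if $\chi(u)\to0$. By Markov's inequality, this is equivalent to $\pi=0$.
\end{definition}

If $T'$ is a conditionally independent copy of $T$ given $H$, then $\chi(u)=P(T'>u\mid T>u)$. Thus unpredictability is the usual asymptotic independence of $T$ and $T'$ \citep{LT,CHT}, and it can be examined empirically when such replicates exist. It places no bound on the relative risk $S(u\mid H)/S(u)$.

\subsection{Identification without adjustment}

\begin{theorem}[Unpredictable extremes are unconfounded]\label{thm:main}
Let Assumptions~\ref{as:marg} and~\ref{as:cond} hold with $\gamma>0$. Then $\limsup_{u\to\infty}D(u)\le\pi$, and for every $\lambda>1$,
\begin{equation}\label{eq:main}
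\frac{1-\lambda^{-\alpha}}{2}\,\limsup_{u\to\infty}\chi(u)\ \le\ \limsup_{u\to\infty}B_\lambda(u)\ \le\ \pi .
\end{equation}
In particular, the following are equivalent:
\begin{enumerate}
\item[(i)] extremes are unpredictable;
\item[(ii)] $D(u)\to0$;
\item[(iii)] $B_\lambda(u)\to0$ for some, and then for every, $\lambda>1$.
\end{enumerate}
\end{theorem}

Thus, among the extreme units, the conditional GPD scale and shape collapse to the constants $\gamma u$ and $\gamma$, and nothing is left to adjust for. If only some extremes are unpredictable, an event with observed probability $p=P(Y\in A\mid T>\lambda u)$ has counterfactual probability within $\pi+o(1)$ of $p$. Section~\ref{sec:sharp} shows that this cannot be improved.

The idea of the proof is to extrapolate \emph{downwards}. If $S(u\mid h)$ is small, the GPD for unit $h$ is already valid far below $u$, and it must gain a large factor of probability before the dose reaches zero. On the other hand, the mixture of the conditional tails cannot exceed the marginal tail at any dose. A GPD can meet both requirements only by being a power law with its pole at zero. A power law that stays below a multiple of $x^{-\alpha}$, both as $x\to0$ and as $x\to\infty$, has index $\alpha$.

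\begin{remark}
The proof uses Assumption~\ref{as:cond} one unit at a time. If the assumption holds only for $h\in\mathcal H_0$, the two upper bounds remain valid with $\pi+\limsup_uP_u(H\notin\mathcal H_0)$ in place of $\pi$.
\end{remark}

\subsection{How far can we extrapolate?}

Theorem~\ref{thm:main} keeps $\lambda$ fixed. To reach doses far beyond the data, we need a bound at a finite threshold. For $\gamma>0$, define
\[
A(u)=\frac{S(4u)}{S(u)}-2^{1-\alpha}\frac{S(2u)}{S(u)}+4^{-\alpha}.
\]
This quantity depends only on the law of $T$, and it vanishes for a Pareto tail.

\begin{theorem}[Finite threshold]\label{thm:quant}
Let Assumptions~\ref{as:marg} and~\ref{as:cond} hold with $\gamma>0$. There is a constant $C$, depending only on $\gamma$, such that for all $u>0$ and $\eta\in(0,\eta_0]$,
\begin{equation}\label{eq:quant}
D(u)^2\le C\Big\{|A(u)|+\delta(\eta)+\big(\chi(u)/\eta\big)^{\gamma/(\gamma+2)}\Big\}.
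\end{equation}
The term $\delta(\eta)$ cannot be replaced by any higher power of $\delta(\eta)$.
\end{theorem}

The constant does not depend on the dimension or the law of $H$. If the three terms decay polynomially, the errors in Lemma~\ref{lem:bias}(c) are summable, and the range of extrapolation becomes unlimited.

\begin{corollary}[Unlimited extrapolation]\label{cor:power}
Suppose in addition that $|A(u)|+\chi(u)=O(u^{-\kappa})$ and $\delta(\eta)=O(\eta^\kappa)$ for some $\kappa>0$. Then there is $c>0$ such that
\[
D(u)+\sup_{\lambda\ge1}B_\lambda(u)=O(u^{-c}).
\]
Moreover, there is a function $w\ge0$ with $\E[w(H)]=1$ such that
\[
\E\Big|\frac{S(u\mid H)}{S(u)}-w(H)\Big|=O(u^{-c}),
\]
and for every bounded $f$,
\begin{equation}\label{eq:weighted}
\int\Big|\E[Y\mid T=t]-\E[w(H)Y(t)]\Big|\,P_u(T\in dt)=O(u^{-c}).
\end{equation}
\end{corollary}

The condition on $A$ holds if $S(t)=c_1t^{-\alpha}\{1+O(t^{-\kappa})\}$. Polynomial decay of $\chi$ holds if the coefficient of tail dependence of $(T,T')$, in the sense of \citet{LT}, is less than one.

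\begin{remark}\label{rem:score}
By (\ref{eq:weighted}), the tail of the regression curve is the dose-response curve of one fixed weighted population. If $w$ is bounded away from zero and depends only on observed covariates, we can apply (\ref{eq:weighted}) to the outcome $Y(t)/w(H)$ and recover $\mu(t)$. Under these conditions, one score suffices for the population effect, and none is needed for the effect on the extreme units.
\end{remark}

\subsection{Light-tailed treatments}

For $\gamma\le0$, there is exactly one further obstacle: the conditional tails may be shorter than the marginal tail.

\begin{theorem}[Light tails]\label{thm:light}
Let Assumptions~\ref{as:marg} and~\ref{as:cond} hold with $\gamma\le0$.
\begin{enumerate}
\item[(a)] $D(u)\to0$ if and only if $\chi(u)\to0$ and $P_u(\xi_u(H)<\gamma-\epsilon)\to0$ for every $\epsilon>0$.
\item[(b)] Suppose that $\chi(u)\to0$ and that $\xi_u(H)$ converges in $P_u$-probability to a constant $\xi$. Then $\xi\le\gamma$. If $\xi<\gamma$, the scaled endpoint $\sigma_u(H)/\{|\xi|a(u)\}$ of the conditional GPD converges weakly under $P_u$ to $W$, where
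\[
W\sim\mathrm{Gamma}\Big(1+\frac1{|\xi|}\Big)\ \text{ if }\gamma=0,\qquad
|\gamma|W\sim\mathrm{Beta}\Big(1+\frac1{|\xi|},\frac1{|\gamma|}-\frac1{|\xi|}\Big)\ \text{ if }\gamma<0.
\]
\end{enumerate}
\end{theorem}

In part (b), the confounder acts through a hidden ceiling on the dose, whose law depends only on $(\gamma,\xi)$. This is analogous to the gamma limit for frailty among survivors in \citet{AvdB}.

The statement $D(u)\to0$ concerns dose changes of order $a(u)$. For Gaussian tails, $a(u)\to0$, so it is compatible with the persistent slope bias in the Gaussian simulations of \citet{Bodik} and in Example~2 of \citet{BT}. For heavy tails, $a(u)$ is proportional to $u$, which makes extrapolation possible.

\section{Inference and estimation}\label{sec:inference}

We observe independent copies $(T_i,Y_i)$, $i\le n$, of $(T,Y)$, and we suppose that outcomes are positive. Fix $p\in(0,1)$. We estimate $q_u(t)$, the $p$-quantile of $\log Y(t)$ given $T>u$. Any extrapolation beyond the sample requires a model for the regression. Ours involves only the observed variables.

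\begin{assumption}[Log-linear tail]\label{as:reg}
There are $\beta,m\in\mathbb R$, $\kappa'>0$ and a distribution function $\Psi$ with a bounded, positive, continuous density, such that $V=\log Y-\beta\log T$ satisfies, as $t\to\infty$,
\[
\sup_y|P(V\le y\mid T=t)-\Psi(y)|+|\E[V\mid T=t]-m|=O(t^{-\kappa'}),\qquad \E[V^4\mid T=t]=O(1).
\]
\end{assumption}

The procedure has two steps and uses no covariates.
\begin{enumerate}
\item Choose a threshold $u$ and put $I=\{i:T_i>u\}$ and $L_i=\log(T_i/u)$. Let $\hat\beta$ be the least squares slope of $\log Y_i$ on $L_i$, $i\in I$, fitted with an intercept.
\item Let $\hat m$ be the empirical $p$-quantile of $\{\log Y_i-\hat\beta L_i:i\in I\}$. Return $\hat q(t)=\hat m+\hat\beta\log(t/u)$.
\end{enumerate}

\begin{theorem}[Asymptotic normality]\label{thm:est}
Assume the conditions of Corollary~\ref{cor:power} and Assumption~\ref{as:reg}, and let $t\mapsto Y(t)$ be nondecreasing. Take $c\le\kappa'$ in Corollary~\ref{cor:power}. Let $u=u_n$ satisfy $k:=nS(u)\to\infty$ and $ku^{-c}\to0$. Then, for every sequence $t_n$ with $t_n/u_n\to\infty$,
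\[
\frac{\sqrt k}{\log(t_n/u_n)}\big\{\hat q(t_n)-q_{u_n}(t_n)\big\}\overset{D}{\to}\mathcal N(0,\varsigma^2/\gamma^2),
\]
where $\varsigma^2$ is the variance of $\Psi$.
\end{theorem}

The threshold condition holds for $k=n^a$ with small $a>0$. There is no upper limit on $t_n$, and the normalization is the familiar one for the extrapolation of \citet{Weissman}. To obtain a confidence interval, replace $k$ by $|I|$, $\varsigma^2$ by the residual variance, and $\gamma^2$ by the sample variance of the $L_i$.

\begin{remark}\label{rem:pop}
If $Y(t)=g(t)W$, where $W>0$ is any integrable function of $(H,\varepsilon_Y)$, then $q_u(t)-q_u(t')=\log\{\mu(t)/\mu(t')\}$. In this case the procedure also estimates relative effects in the whole population.
\end{remark}

\section{Illustration and examples}\label{sec:examples}

\subsection{A heavy tail created by the confounder}\label{sec:lognormal}

Let $H$ be exponential with rate $\alpha^2/2$, and let $\log T=\sqrt H\,Z$ with an independent $Z\sim\mathcal N(0,1)$. Given $H$, the treatment is lognormal and has all moments. Marginally, $\log T$ has a Laplace law, so $S(u)=u^{-\alpha}/2$ and $A(u)=0$ for $u\ge1$.

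Given $Z>z\ge1$, the variable $z(Z-z)$ has density proportional to $e^{-y}e^{-y^2/(2z^2)}$. This is a standard exponential law conditioned on an event of probability at least $1-z^{-2}$. Hence Assumption~\ref{as:cond} holds with $\delta(\eta)=O(1/\log(1/\eta))$. With an independent copy $Z'$ of $Z$,
\[
\chi(u)\le\frac{P\big(\sqrt H(Z+Z')/2>\log u\big)}{S(u)}=u^{-(\sqrt2-1)\alpha}.
\]
Taking $\eta=u^{-\alpha/5}$ in (\ref{eq:quant}) gives $D(u)=O(1/\sqrt{\log u})$.

Weighting by $e^{-sH}$ changes $\alpha^2$ into $\alpha^2+2s$, so
\[
\E_u[e^{-sH}]=\frac{\alpha^2}{\alpha^2+2s}\,u^{\alpha-\sqrt{\alpha^2+2s}}.
\]
Under $P_u$, the confounder therefore has mean $\gamma\log u+2\gamma^2$ and variance $\gamma^3\log u+4\gamma^4$. It diverges on the extreme events, and yet these events are asymptotically unconfounded. Lemma~\ref{lem:bias}(c) and Chebyshev's inequality give the exact range of extrapolation:
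\[
B_\lambda(u)\to0\quad\text{if }\frac{\log\lambda}{\sqrt{\log u}}\to0,\qquad
B_\lambda(u)\to1\quad\text{if }\frac{\log\lambda}{\sqrt{\log u}}\to\infty.
\]
A higher power of $\delta$ in (\ref{eq:quant}) would give $D(u)=O((\log u)^{-b})$ with $b>1/2$. By Lemma~\ref{lem:bias}(c), this contradicts the second limit. This proves the last sentence of Theorem~\ref{thm:quant}.

\subsection{The bound $\pi$ is attained}\label{sec:sharp}

We use a contamination model, as in \citet{HM}. Fix $\lambda>1$ and $\pi_0\in[0,1]$, and let $T\sim\Par$. Using an independent coin, set $H=\lfloor\log_\lambda T\rfloor$ with probability $\pi_0$, and set $H=*$ otherwise.

Given $H=*$, the treatment is Pareto. Given $H=j$, the variable $T/\lambda^j$ is Pareto truncated to $[1,\lambda)$. Its excesses are asymptotically uniform, that is, GPD with shape $-1$, and the error does not depend on $j$. So Assumption~\ref{as:cond} holds. Since $S(u\mid *)\to0$ and $P_u(H\ne*,\,S(u\mid H)\le\eta)\le\eta\lambda^\alpha$, we have $\pi=\pi_0$.

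Let $Y(t)$ be Bernoulli with parameter $p_0$ if $H=*$, $p_1$ if $H=\lfloor\log_\lambda t\rfloor$, and $p_2$ otherwise. The observed $Y$ is independent of $T$ and has mean $p=(1-\pi)p_0+\pi p_1$. However,
\[
P_u\big(Y(\lambda T)=1\big)=(1-\pi)p_0+\pi p_2.
\]
For a fixed observed law, this takes every value in $[p-\pi,p+\pi]\cap[0,1]$.

\subsection{Uniformity cannot be dropped}

Let $P(H>h)=1/h$ for $h\ge1$, and let $S(t\mid h)=t^{-1}\min\{1,(h/t)^2\}$ for $t\ge1$. Then $S(t)=2t^{-2}-t^{-3}$ and $\chi(u)\le1/u$. Each conditional tail is eventually exactly Pareto, so the pointwise domain of attraction assumption of \citet{Bodik} holds. But $P_u(H>\lambda u)\to1/(2\lambda)$, whereas $P_{\lambda u}(H>\lambda u)\to1/2$. Hence $B_\lambda(u)\not\to0$. Here the conditional tail changes shape at a hidden quantile that can be arbitrarily high, which Assumption~\ref{as:cond} excludes.

\section{Conclusion and future work}

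Under a uniform peaks-over-threshold approximation, all confounding in the size of a heavy-tailed dose comes from the extremes that the confounder predicts. When their share is zero, the exceedances behave as a randomized trial, and under power-law conditions a regression on them has a causal interpretation at all higher doses.

The assumptions on $H$ cannot be verified from $(T,Y)$ alone, as Section~\ref{sec:sharp} shows for $\pi$. Our results also say nothing about units that never receive extreme doses, unless effects are homogeneous. In time series, an extreme that follows another extreme is often predictable. Separating such events from the onset of an episode, perhaps with the safeguards of \citet{BT}, is a natural next step.

\appendix

\section{Appendix: Proofs of Lemma~\ref{lem:bias} and Theorem~\ref{thm:main}}\label{app:main}

We use the following inequality for an event $E$ of positive probability under $P$ and $Q$:
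\begin{equation}\label{eq:cond}
\TV\big(P(\cdot\mid E),Q(\cdot\mid E)\big)\le\frac{\TV(P,Q)}{\max\{P(E),Q(E)\}}.
\end{equation}
Indeed, if $P(E)\ge Q(E)$ and $p,q$ are densities, then $(p/P(E)-q/Q(E))_+\le(p-q)_+/P(E)$.

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
(a) The two outcome laws arise by applying the same Markov kernel $(h,t)\mapsto\Law(f(t,h,\varepsilon_Y))$ to the two laws defining $B_\lambda(u)$. Equality holds when $f$ is the indicator of a set attaining the total variation distance.

(b) By the same argument, the left side is at most
\[
\int\TV\big(P_u^H,\Law(H\mid T=t)\big)\,P_v(T\in dt)=\TV\big(P_u^H\otimes\Law(T\mid T>v),\ \Law(H,T\mid T>v)\big).
\]
Replacing $P_u^H$ by $P_v^H$ costs $\TV(P_u^H,P_v^H)$. Replacing $\Law(T\mid T>v)$ by the law of $v+\GPD(a(v),\gamma)$ costs at most $D(v)$. The remaining distance is $D(v)$.

(c) The first inequality follows by taking marginals. For the second, let $Q$ be the image of $P_u^H\otimes\Par$ under $(h,x)\mapsto(h,\lambda x)$. Then $\Law(H,\lambda T/u\mid T>u)$ is within $D(u)$ of $Q$. The law $Q$ is also $P_u^H\otimes\Par$ conditioned on $x>\lambda$. By (\ref{eq:cond}), it is within $\lambda^\alpha D(u)$ of $\Law(H,T/u\mid T>\lambda u)$. Thus $B_\lambda(u)\le(1+2^\alpha)D(u)$ for $\lambda\le2$. The triangle inequality gives $B_{\lambda\lambda'}(u)\le B_\lambda(u)+B_{\lambda'}(\lambda u)$, and we iterate.
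\end{proof}

\subsection{The tail of a single unit}

Let $F$ be a survival function that is continuous on $[0,\infty)$, and let $u>0$ with $F(u)>0$. For $M\ge1$ and $\delta\ge0$, call $(F,u)$ \emph{$(M,\delta)$-regular} if $F(0)\ge MF(u)$ and, for every $v\ge0$ with $F(u)\le F(v)\le MF(u)$, the excess law over $v$ is within $\delta$ of a GPD. By Assumption~\ref{as:cond},
\begin{equation}\label{eq:regular}
0<MS(u\mid h)\le\eta\le\eta_0\quad\Longrightarrow\quad(S(\cdot\mid h),u)\text{ is }(M,\delta(\eta))\text{-regular}.
\end{equation}

Put $R(x)=F(xu)/F(u)$ for $x\ge0$. On $[1,\infty)$ this is a survival function. We identify it with its law and write $d(R)=\TV(R,\Par)$.

A GPD started at $v\le u$ has hazard $1/\{\sigma+\xi(t-v)\}$ at $t$. If $u$ is below its endpoint, its survival function at $xu$, divided by its value at $u$, equals
\[
G_{b,\rho}(x)=\exp\Big\{-b\int_1^x\frac{dy}{1+\rho(y-1)}\Big\},\qquad b=\frac{u}{\sigma+\xi(u-v)}>0,\quad\rho=\xi b,
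\]
for $x\ge v/u$, with the value zero from the endpoint on. Note that $G_{\alpha,1}(x)=x^{-\alpha}$.

\begin{lemma}[Downward extrapolation]\label{lem:back}
Let $(F_n,u_n)$ be $(M_n,\delta_n)$-regular, with $M_n\to\infty$ and $\delta_n\to0$. For large $n$ there are $G_n=G_{b_n,\rho_n}$, $z_n\in[0,1)$ and $\theta_n\to1$ such that $\rho_n(1-z_n)<1$ and
\[
\TV(R_n,G_n)\to0,\qquad\sup_{x\ge z_n}|R_n(x)-\theta_nG_n(x)|\to0,\qquad R_n(z_n)\to\infty.
\]
In particular,
\begin{equation}\label{eq:diverge}
\log G_n(z_n)=b_n\int_0^{1-z_n}\frac{dy}{1-\rho_ny}\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $M_n$ by $\min(M_n,\delta_n^{-1/2})$, we may assume $M_n\delta_n\to0$. We drop the index. Choose $v\in[0,u)$ with $F(v)=MF(u)$, and let $\Gamma$ be the survival function of the approximating GPD started at $v$. Then $\theta=M\Gamma(u)$ satisfies $|\theta-1|\le M\delta$.

Set $z=v/u$ and $G(x)=\Gamma(xu)/\Gamma(u)$. For $x\ge z$,
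\[
|R(x)-\theta G(x)|=M\,|F(xu)/F(v)-\Gamma(xu)|\le M\delta.
\]
Also $\TV(R,G)\le M\delta$ by (\ref{eq:cond}), and $R(z)=M$. Finally, $1-\rho(1-z)=b\sigma/u>0$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
For all $\epsilon,L>0$ there is an integer $K$ with the following property. If $(F,u)$ is $(K,1/K)$-regular and
\begin{equation}\label{eq:envelope}
R(2^j)\le Lj^2\,2^{-\alpha j}\qquad\text{for all integers }0<|j|\le K,
\end{equation}
then $d(R)\le\epsilon$.
\end{lemma}

\begin{proof}
Otherwise there is a counterexample $(F_n,u_n)$ for each $K=n$. Apply Lemma~\ref{lem:back}. For each fixed $j\ne0$, the sequence $R_n(2^j)$ is bounded, while $R_n(z_n)\to\infty$. Hence $z_n\to0$. It follows that $\limsup\rho_n\le1$ and
\begin{equation}\label{eq:envG}
\limsup_nG_n(2^j)\le Lj^2\,2^{-\alpha j}\qquad\text{for every }j\ne0.
\end{equation}

Suppose that $\rho_n\le1-a$ along a subsequence, with $a\in(0,1)$. For $y\in[1/2,1]$ we then have $1-\rho_ny\ge a\{1-\rho_n(y-1/2)\}$, whatever the sign of $\rho_n$. Therefore
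\[
\log G_n(z_n)\le(1+1/a)\log G_n(1/2).
\]
The right side is bounded by (\ref{eq:envG}), contrary to (\ref{eq:diverge}). So $\rho_n\to1$.

Now $\log G_n(2^j)=-b_nj(\log2)(1+o(1))$ for each fixed $j$. Letting $j\to+\infty$ in (\ref{eq:envG}) gives $\liminf b_n\ge\alpha$, and letting $j\to-\infty$ gives $\limsup b_n\le\alpha$. By Scheff\'e's lemma, $d(G_n)\to0$. Hence $d(R_n)\to0$, a contradiction.
\end{proof}

\subsection{Averaging over the confounder}

\begin{lemma}\label{lem:chi}
For $u<v<\tau_R$ and $r=S(v)/S(u)$, we have $\chi(v)\le r\chi(u)+2\,\TV(P_u^H,P_v^H)$.
\end{lemma}

\begin{proof}
Let $X=S(v\mid H)/S(u\mid H)\in[0,1]$. Then $dP_v^H/dP_u^H=X/r$, and so $\chi(v)=\E_u[S(u\mid H)X^2/r]$. We have $X^2/r-r=(X+r)(X/r-1)\le2(X/r-1)_+$, and $\E_u(X/r-1)_+=\TV(P_u^H,P_v^H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $R_H(x)=S(xu\mid H)/S(u\mid H)$, so that $D(u)=\E_u[d(R_H)]$. For every $x>0$,
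\begin{equation}\label{eq:mean}
\E_u[R_H(x)]=\frac{\E\big[S(xu\mid H)\,1\{S(u\mid H)>0\}\big]}{S(u)}\le\frac{S(xu)}{S(u)},
\end{equation}
with equality for $x\ge1$. The right side tends to $x^{-\alpha}$.

Fix $\epsilon,L>0$ and take $K$ from Lemma~\ref{lem:rigid}. Choose $\eta>0$ with $K\eta\le\eta_0$ and $\delta(K\eta)\le1/K$. Let $\mathcal U_u=\{h:0<S(u\mid h)\le\eta\}$. By (\ref{eq:regular}), every unit in $\mathcal U_u$ is $(K,1/K)$-regular. By (\ref{eq:mean}) and Markov's inequality, the $P_u$-probability that $R_H$ violates (\ref{eq:envelope}) has limit superior at most $\sum_{j\ne0}(Lj^2)^{-1}<4/L$. Hence
\[
e_u:=\E_u\big[d(R_H)1\{H\in\mathcal U_u\}\big]\quad\text{satisfies}\quad\limsup_ue_u\le\epsilon+4/L.
\]
By the definition of $\pi$, we have $\limsup_uP_u(H\notin\mathcal U_u)\le\pi$. Since $\epsilon$ and $L$ are arbitrary, $\limsup D(u)\le\pi$.

Next, let $\nu$ be the product of $P_u^H$ restricted to $\mathcal U_u$ with $\Par$. Let $\nu_\lambda$ be its image under $(h,x)\mapsto(h,\lambda x)$. For every measurable set $E$, we have $P_u((H,T/u)\in E)\ge\nu(E)-e_u$. Also $\nu(E\cap\{x>\lambda\})=\lambda^{-\alpha}\nu_\lambda(E)$. It follows that
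\begin{align*}
P_u\big((H,\lambda T/u)\notin E\big)&\ge\nu_\lambda(E^c)-e_u,\\
P_{\lambda u}\big((H,T/u)\in E\big)&\ge\frac{S(u)}{S(\lambda u)}\big\{\lambda^{-\alpha}\nu_\lambda(E)-e_u\big\}.
\end{align*}
Add these inequalities, subtract the sum from one, and take the supremum over $E$. We obtain
\[
B_\lambda(u)\le P_u(H\notin\mathcal U_u)+(1+\lambda^\alpha)e_u+o(1).
\]
This proves the upper bound in (\ref{eq:main}).

Lemma~\ref{lem:chi} with $v=\lambda u$ gives $\limsup\chi\le\lambda^{-\alpha}\limsup\chi+2\limsup B_\lambda$, which is the lower bound. Finally, (i) implies (ii) by the bound on $D$. Statement (ii) implies $B_\lambda(u)\to0$ for all $\lambda$ by Lemma~\ref{lem:bias}(c). Convergence for one $\lambda>1$ implies (i) by the lower bound.
\end{proof}

\section{Appendix: Proofs of Theorem~\ref{thm:quant} and Corollary~\ref{cor:power}}\label{app:quant}

In this appendix, positive constants $C$ and $a$ depend only on $\gamma$ and may change from line to line. Put $s=2^{-\alpha}$ and
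\[
J(R)=R(4)-R(2)^2,\qquad \Phi(R)=R(4)-2sR(2)+s^2=(R(2)-s)^2+J(R).
\]
The functional $\Phi$ is affine, so $\E_u[\Phi(R_H)]=A(u)$ by (\ref{eq:mean}). It reflects the classical fact that heterogeneity makes a hazard decrease \citep{Proschan}. The next lemma shows that it controls the distance to the Pareto law.

\begin{lemma}\label{lem:cert}
There is $C\ge1$ such that every $(M,\delta)$-regular pair satisfies
\[
\Phi(R)\ge d(R)^2/C-C(\delta+M^{-\gamma/2}).
\]
\end{lemma}

\begin{proof}
Otherwise there are $(M_n,\delta_n)$-regular pairs with
\begin{equation}\label{eq:contra}
\Phi(R_n)<d(R_n)^2/n-n(\delta_n+M_n^{-\gamma/2}).
\end{equation}
Since $\Phi\ge-2$, we have $\delta_n\to0$ and $M_n\to\infty$. Also $\limsup\Phi(R_n)\le0$. For $\rho>0$ we will use
\begin{equation}\label{eq:J}
J(G_{b,\rho})=(1+3\rho)^{-b/\rho}-\{1+3\rho+\rho(\rho-1)\}^{-b/\rho}.
\end{equation}

\textbf{Step 1: $R_n(2)\to s$ and $R_n(4)\to s^2$.} Take $G_n$ from Lemma~\ref{lem:back}. Every subsequence has a further subsequence of one of three types.
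\begin{itemize}
\item $\rho_n\ge1$. Then $J(G_n)\ge0$ by (\ref{eq:J}).
\item $\rho_n<1$ and $b_n\to\infty$. Then $J(G_n)\ge-G_n(2)^2\ge-4^{-b_n}\to0$.
\item $\rho_n<1$ and $b_n$ is bounded. Then (\ref{eq:diverge}) forces $\rho_n\to1$, and $J(G_n)\to0$ by (\ref{eq:J}).
\end{itemize}
Thus $\liminf J(R_n)\ge0$. Together with $\limsup\Phi(R_n)\le0$, this proves the claim.

\textbf{Step 2: a local inequality.} From now on, $G=G_{b,\rho}$ denotes the GPD approximation at the threshold $u$ itself, so $\TV(R,G)\le\delta$. We drop the index and take $n$ large.

By Step 1, $\log G(4)/\log G(2)\to2$. This ratio equals
\[
\int_0^3\frac{dy}{1+\rho y}\Big/\int_0^1\frac{dy}{1+\rho y}.
\]
It is strictly decreasing in $\rho>-1/3$, because $(1+\rho y)/(1+\rho'y)$ is strictly decreasing in $y$ when $\rho'>\rho$. It equals $2$ at $\rho=1$. So $\rho\to1$, and $b=-\rho\log G(2)/\log(1+\rho)\to\alpha$.

Near $(\alpha,1)$, the parameter derivatives of the density $b\{1+\rho(x-1)\}^{-b/\rho-1}$ are bounded in $L^1(1,\infty)$. Using also the formula for $b$, we get
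\[
d(G)\le C(|b-\alpha|+|\rho-1|)\le C(|G(2)-s|+|\rho-1|).
\]
By (\ref{eq:J}) and the mean value theorem, $J(G)$ equals $\rho-1$ times a factor lying between two positive constants. Hence $J(G)\ge a|\rho-1|-C(1-\rho)_+$, and so $\Phi(G)\ge a\,d(G)^2-C(1-\rho)_+$. Since $\TV(R,G)\le\delta$,
\begin{equation}\label{eq:local}
\Phi(R)\ge a\,d(R)^2-C\{\delta+(1-\rho)_+\}.
\end{equation}

\textbf{Step 3: $1-\rho\le C(\delta+M^{-\gamma/2})$.} We follow the quantile spacings of \citet{Pickands} downwards. Let $N=\lfloor\min(\log_2M,\delta^{-1/2})\rfloor$. For $-3\le j\le N$, choose $v_j\ge0$ with $F(v_j)=2^jF(u)$ and $v_0=u$. Put
\[
\Delta_j=v_{j-1}-v_j>0,\qquad\ell_j=\log_2(\Delta_{j-1}/\Delta_j).
\]
For $0\le j\le N$, let $(\sigma_j,\xi_j)$ be the GPD parameters at $v_j$. In particular, $\sigma_0=u/b$ and $\xi_0=\rho/b\to\gamma$. The GPD started at $v_j$ exceeds $v_{j-i}$ with probability within $\delta$ of $2^{-i}$. Therefore
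\[
v_{j-i}-v_j=\sigma_j\int_0^{x_i}e^{\xi_jy}\,dy,\qquad x_i=i\log2+O(\delta),\quad i=1,2,3,
\]
uniformly in $j$. This gives
\[
2^{\ell_j}=\frac{\int_{x_1}^{x_2}e^{\xi_jy}dy}{\int_0^{x_1}e^{\xi_jy}dy},\qquad
2^{\ell_{j-1}}=\frac{\int_{x_2}^{x_3}e^{\xi_jy}dy}{\int_{x_1}^{x_2}e^{\xi_jy}dy}.
\]
For small $\delta$, the second ratio tends uniformly to $0$ as $\xi_j\to-\infty$ and to $\infty$ as $\xi_j\to\infty$. So if $\ell_{j-1}\in[\gamma/2,2\gamma]$, then $|\xi_j|\le C$. In that case, both $\ell_j$ and $\ell_{j-1}$ equal $\xi_j+O(\delta)$.

For $j=0$ we have directly
\[
\ell_0=\xi_0+O(\delta),\qquad \Delta_0/u=(2^{\xi_0}-1)/\rho+O(\delta).
\]
By induction, $|\ell_j-\xi_0|\le C(j+1)\delta$ for $0\le j\le N$. The values stay in $[\gamma/2,2\gamma]$ because $N\delta\le\sqrt\delta\to0$. Thus
\[
\Delta_j=\Delta_0\,2^{-\ell_1-\dots-\ell_j}\ge\Delta_0\,2^{-j\xi_0}(1-Cj^2\delta),\qquad1\le j\le N.
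\]
Since $v_N\ge0$, these spacings sum to at most $u$. Therefore
\[
1\ge\frac{\Delta_0}{u}\Big\{\frac{1-2^{-N\xi_0}}{2^{\xi_0}-1}-C\delta\Big\}\ge\frac{1-2^{-N\xi_0}}{\rho}-C\delta.
\]
Finally, $2^{-N\xi_0}\le2^{-N\gamma/2}\le C(M^{-\gamma/2}+\delta)$, which completes Step 3.

Step 3 and (\ref{eq:local}) contradict (\ref{eq:contra}) for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
We may assume $\chi(u)\le\eta$, since $D(u)\le1$. Let $M\ge1$. If $S(u\mid H)\le\eta/M$, Lemma~\ref{lem:cert} applies to $R_H$ by (\ref{eq:regular}). The complementary event has $P_u$-probability at most $M\chi(u)/\eta$. On that event, $\Phi(R_H)\ge-2\ge d(R_H)^2/C-3$. Taking expectations and using Jensen's inequality,
\[
A(u)\ge D(u)^2/C-C\{\delta(\eta)+M^{-\gamma/2}\}-3M\chi(u)/\eta.
\]
The choice $M=(\eta/\chi(u))^{2/(\gamma+2)}$ gives (\ref{eq:quant}). Optimality was shown in Section~\ref{sec:lognormal}.
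\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Taking $\eta=u^{-\kappa/2}$ in (\ref{eq:quant}) gives $D(u)=O(u^{-c})$ for some $c>0$. Summing the geometric series in Lemma~\ref{lem:bias}(c) gives the bound on $\sup_\lambda B_\lambda(u)$.

The density of $P_u^H$ with respect to $\Law(H)$ is $S(u\mid h)/S(u)$. The $L^1$ distance between the densities at $u$ and $\lambda u$ is at most $2B_\lambda(u)$. So the densities form a Cauchy family and converge to some $w$ at rate $O(u^{-c})$. Lemma~\ref{lem:bias}(b) with $v=u$ now gives (\ref{eq:weighted}).
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:light}}\label{app:light}

Let $Q_\xi(x)=(x^{-\xi}-1)/\xi$, with $Q_0(x)=-\log x$. Let $U$ be an independent uniform variable, so that $\sigma Q_\xi(U)\sim\GPD(\sigma,\xi)$. Put $\Sigma_u=\sigma_u(H)/a(u)$ and $\Xi_u=\xi_u(H)$, defined arbitrarily when $S(u\mid H)>\eta_0$. All laws are taken under $P_u$.

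\textbf{Limit equation.} Suppose that $\chi(u)\to0$. By Assumption~\ref{as:cond}, the total variation distance between the conditional law of the scaled excess and $\GPD(\Sigma_u,\Xi_u)$ tends to zero in probability. Hence $\Sigma_uQ_{\Xi_u}(U)$ converges weakly to $\GPD(1,\gamma)$, and its logarithm is tight.

A variable lies on either side of its conditional median, or of its conditional upper quartile, with conditional probability at least $1/4$. So the logarithms of $\Sigma_uQ_{\Xi_u}(1/2)$ and $\Sigma_uQ_{\Xi_u}(1/4)$ are tight. The ratio of these two quantiles is $2^{\Xi_u}+1$, so $\Xi_u$ is tight from above. If it is also tight from below, then $(\log\Sigma_u,\Xi_u)$ is tight, and every subsequential limit satisfies
\begin{equation}\label{eq:limit}
\Sigma Q_\Xi(U)\sim\GPD(1,\gamma).
\end{equation}

\textbf{Sufficiency in (a).} Here $\Xi\ge\gamma$ almost surely. The law (\ref{eq:limit}) has a finite second moment, so $\Xi<1/2$. For $\xi<1/2$, the second moment of a GPD is its squared mean times $\psi(\xi)=2(1-\xi)/(1-2\xi)$, and $\psi$ is strictly increasing. With $X=\Sigma/(1-\Xi)$, equation (\ref{eq:limit}) gives
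\[
\psi(\gamma)(\E X)^2=\E[\psi(\Xi)X^2]\ge\psi(\gamma)\E[X^2].
\]
Thus $X$ is constant and $\Xi=\gamma$, and hence $\Sigma=1$. So $(\Sigma_u,\Xi_u)\to(1,\gamma)$ in probability, and Scheff\'e's lemma gives $D(u)\to0$.

\textbf{Necessity in (a).} Suppose that $D(u)\to0$. The function $S$ is continuous, so for $v$ near $\tau_R$ we can choose $u$ with $S(u)=2S(v)$. Then $u\to\tau_R$ as $v\to\tau_R$. The ratio $S(v\mid H)/S(u\mid H)$ has mean $1/2$ and is within $D(u)$ of a constant in $L^1(P_u)$. Therefore
\[
\TV(P_u^H,P_v^H)=\E_u\Big|\frac{S(v\mid H)}{S(u\mid H)}-\frac12\Big|\le2D(u).
\]
Lemma~\ref{lem:chi} gives $\limsup\chi\le\frac12\limsup\chi$, so $\chi(u)\to0$. Consequently, $\GPD(\Sigma_u,\Xi_u)$ tends to $\GPD(1,\gamma)$ in total variation, in probability. The two quantiles above converge, and their ratio shows that $\Xi_u\to\gamma$.

\textbf{Part (b).} The moment argument excludes $\xi>\gamma$. If $\xi<\gamma$, put $r=1/|\xi|$. Then (\ref{eq:limit}) reads $WZ\sim\GPD(1,\gamma)$, where $W=r\Sigma$ and $Z\sim\mathrm{Beta}(1,r)$ is independent of $W$. The characteristic function of $\log Z$ is $\Gamma(1+ix)\Gamma(1+r)/\Gamma(1+r+ix)$, which has no real zeros. So the equation determines the law of $W$. The stated laws solve it, by the standard identities for independent products
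\[
\mathrm{Beta}(1,r)\cdot\mathrm{Gamma}(1+r)=\mathrm{Exp}(1),\qquad
\mathrm{Beta}(1,r)\cdot\mathrm{Beta}(1+r,r'-r)=\mathrm{Beta}(1,r'),
\]
where $r'=1/|\gamma|$. \qed

\section{Appendix: Proof of Theorem~\ref{thm:est}}\label{app:est}

Put $\epsilon=u^{-c/2}$, so that $\sqrt k\,\epsilon\to0$.

\textbf{Step 1: the causal quantile.} By Corollary~\ref{cor:power}, uniformly in $v\ge u$, the law of $(H,T/v)$ under $P_v$ is within $O(\epsilon^2)$ of $P_u^H\otimes\Par$. The interval $(1,1+\epsilon]$ has Pareto probability of order $\epsilon$. Let $E_v=\{v<T\le(1+\epsilon)v\}$. By (\ref{eq:cond}), $\TV(\Law(H\mid E_v),P_u^H)=O(\epsilon)$.

For $t\ge2u$, monotonicity gives $Y\ge Y(t)$ on $E_t$ and $Y\le Y(t)$ on $E_{t/(1+\epsilon)}$. Hence
\[
P(\log Y\le y\mid E_t)-O(\epsilon)\le P_u(\log Y(t)\le y)\le P(\log Y\le y\mid E_{t/(1+\epsilon)})+O(\epsilon).
\]
By Assumption~\ref{as:reg}, both outer expressions equal $\Psi(y-\beta\log t)+O(\epsilon)$, uniformly in $y$ and $t\ge2u$. Since $\Psi$ has a positive continuous density,
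\begin{equation}\label{eq:q}
q_u(t)=\beta\log t+\Psi^{-1}(p)+O(\epsilon)\qquad\text{uniformly in }t\ge2u.
\end{equation}

\textbf{Step 2: the slope.} Given $|I|$, the exceedances are independent draws from $P_u$, and $|I|/k\to1$ in probability. By regular variation and Potter's bounds, $L=\log(T/u)$ converges under $P_u$, with all moments, to an exponential variable with mean $\gamma$. The fourth moment bound in Assumption~\ref{as:reg} shows that $m$ is the mean of $\Psi$ and that $\E[(V-m)^2\mid T=t]\to\varsigma^2$.

Consequently, $(L-\E_uL)(V-\E_uV)$ has mean $O(u^{-c})=o(k^{-1/2})$, variance tending to $\gamma^2\varsigma^2$, and a bounded fourth moment. The difference $\hat\beta-\beta$ is the sample covariance of $L$ and $V$ divided by the sample variance of $L$. The latter tends to $\gamma^2$, and centering at the sample means changes the numerator by $O_P(1/k)$. Lyapunov's theorem gives
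\[
\sqrt k(\hat\beta-\beta)\overset{D}{\to}\mathcal N(0,\varsigma^2/\gamma^2).
\]

\textbf{Step 3: the intercept.} We have $\log Y_i-\hat\beta L_i=\beta\log u+V_i-(\hat\beta-\beta)L_i$. Half-planes form a Vapnik--Chervonenkis class. So the empirical frequency of $\{V-\theta L\le y\}$ is within $O_P(k^{-1/2})$ of its probability, uniformly in $(\theta,y)$. That probability is $\Psi(y)+O(|\theta|+u^{-c})$, because $\Psi$ is Lipschitz and $\E_uL$ is bounded. Taking $\theta=\hat\beta-\beta$ gives
\[
\hat m=\beta\log u+\Psi^{-1}(p)+O_P(k^{-1/2}).
\]
Together with (\ref{eq:q}), this yields, uniformly in $t\ge2u$,
\[
\hat q(t)-q_u(t)=(\hat\beta-\beta)\log(t/u)+O_P(k^{-1/2}).
\]
Since $\log(t_n/u_n)\to\infty$, the theorem follows from Step 2. \qed

\begin{thebibliography}{99}

\bibitem[Abbring and van den Berg(2007)]{AvdB}
Abbring, J. H. and van den Berg, G. J. (2007). The unobserved heterogeneity distribution in duration analysis. \emph{Biometrika} 94, 87--99.

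\bibitem[Balkema and de Haan(1974)]{BdH}
Balkema, A. A. and de Haan, L. (1974). Residual life time at great age. \emph{Annals of Probability} 2, 792--804.

\bibitem[Bobbia and Stoev(2026)]{BS}
Bobbia, B. and Stoev, S. (2026). On the optimal prediction of extreme events. arXiv:2606.26270.

\bibitem[Bodik(2024)]{Bodik}
Bodik, J. (2024). Extreme treatment effect: Extrapolating dose-response function into extreme treatment domain. arXiv:2403.11003.

\bibitem[Bodik and Thams(2026)]{BT}
Bodik, J. and Thams, N. (2026). Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002.

\bibitem[Breiman(1965)]{Breiman}
Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory of Probability and Its Applications} 10, 323--331.

\bibitem[Coles et al.(1999)]{CHT}
Coles, S., Heffernan, J. and Tawn, J. (1999). Dependence measures for extreme value analyses. \emph{Extremes} 2, 339--365.

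\bibitem[Einmahl et al.(2016)]{EHZ}
Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. \emph{Journal of the Royal Statistical Society B} 78, 31--51.

\bibitem[Engelke et al.(2019)]{EOW}
Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes} 22, 623--666.

\bibitem[Gnecco et al.(2021)]{Gnecco}
Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. \emph{Annals of Statistics} 49, 1755--1778.

\bibitem[Haneuse and Rotnitzky(2013)]{HR}
Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. \emph{Statistics in Medicine} 32, 5260--5277.

\bibitem[Hirano and Imbens(2004)]{HI}
Hirano, K. and Imbens, G. W. (2004). The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}, 73--84. Wiley.

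\bibitem[Horowitz and Manski(1995)]{HM}
Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

\bibitem[Kennedy et al.(2017)]{Kennedy}
Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{Journal of the Royal Statistical Society B} 79, 1229--1245.

\bibitem[Ledford and Tawn(1996)]{LT}
Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83, 169--187.

\bibitem[Leimenstoll and Schienle(2026)]{LS}
Leimenstoll, L. and Schienle, M. (2026). Identification and inference for causal effects in extremes under general conditions. arXiv:2608.22957.

\bibitem[Pasche et al.(2023)]{Pasche}
Pasche, O. C., Chavez-Demoulin, V. and Davison, A. C. (2023). Causal modelling of heavy-tailed variables and confounders with application to river flow. \emph{Extremes} 26, 573--594.

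\bibitem[Pickands(1975)]{Pickands}
Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Annals of Statistics} 3, 119--131.

\bibitem[Proschan(1963)]{Proschan}
Proschan, F. (1963). Theoretical explanation of observed decreasing failure rate. \emph{Technometrics} 5, 375--383.

\bibitem[Wang and Miao(2024)]{WM}
Wang, R. and Miao, W. (2024). Extreme-based causal effect identification and inference with endogenous exposures and a light-tailed error. arXiv:2408.06211.

\bibitem[Weissman(1978)]{Weissman}
Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{Journal of the American Statistical Association} 73, 812--815.

\end{thebibliography}

\end{document}
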